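# On branch-and-price trees for block-separable MINLP whose size is independent of the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**
By the Shapley–Folkman lemma, the error of the convex relaxation of a block-separable mixed-integer nonlinear program (MINLP) with $m$ linear coupling constraints does not grow with the number of blocks. We show that the amount of branching needed to reduce this error to a given tolerance does not grow either. Suppose that no single block can change the objective or a coupling constraint by more than one. Let $v(\varepsilon)$ be the optimal value when the coupling constraints may be violated by $\varepsilon\in(0,1]$, and put $d=m+1$. For arbitrary nonconvex blocks, there is a branch-and-price tree with $\exp(O(d^5\log^2(2d/\varepsilon)))$ leaves which proves the lower bound $v(\varepsilon)-\varepsilon$. It branches on integer combinations of master variables, aggregated over boxes in the resource space. Alternatively, a master problem with $(2d/\varepsilon)^{O(d^2)}$ integer variables proves the same bound. A larger number of integer variables, still independent of the number of blocks, serves all right-hand sides at once. The results bound the size of trees and formulations, not the running time.

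**Keywords** Decomposition method · Column generation · Branch-and-price · Global optimization · Mixed-integer nonlinear programming · Shapley–Folkman lemma

## 1 Introduction

Many large MINLP models consist of $N$ small nonconvex blocks which share a few resources. Column generation solves the convex relaxation of such a model one block at a time. The remaining gap has to be closed by branching or by disjunctive cuts, and this step can destroy the advantage of decomposition. In this paper we ask whether the work of closing the gap has to grow with $N$.

### 1.1 Decomposition and search trees

#### 1.1.1 Convex relaxation and disjunctive cuts

The Shapley–Folkman lemma (Starr 1969) bounds the error of the convex relaxation in terms of the number of coupling constraints; see Aubin and Ekeland (1976) and Udell and Boyd (2016). The error can vanish for large $N$ under smoothness assumptions (Dey and Xu 2026), but in general it does not.

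Bodur et al. (2022) close the gap for integer programs by disjunctions in the space of resources. Muts et al. (2021) extend this approach to MINLP, with the aim of avoiding one large search tree. Their master problem has a binary variable for each cell of each block. They prove convergence of an outer approximation algorithm, and report that its master problem becomes difficult as cuts accumulate.

#### 1.1.2 Size of branch-and-bound trees

One coupling constraint can force exponentially many nodes if the branching is on single variables (Jeroslow 1974), or on disjunctions with a bounded number of variables (Basu et al. 2021). Polynomial trees exist for random binary programs with a fixed number of constraints (Dey et al. 2021).

For the worst case, the halving strategy of Beame et al. (2018) can be applied to rounded partial sums of resources. This gives $(N/\varepsilon)^{O(d\log N)}$ leaves. With a fixed number of integer variables, the flatness theorem gives trees of bounded size (Lenstra 1983; Cook et al. 1987). With many constraints, even general disjunctions can require trees of size $2^{m^{\Omega(1)}}$ on 0–1 programs with coefficients $0,\pm1$ (Gläser and Pfetsch 2024).

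#### 1.1.3 Aggregation and proximity

Branching on sums of master variables is a standard technique in branch-and-price (Vanderbeck 2000). Reformulations with few integer variables are studied by Bader et al. (2018). If all resources are integers bounded by $\Delta$, identical blocks can be aggregated. The flatness theorem then bounds the tree size independently of $N$, but this bound is at least exponential in $\Delta^d$.

For integer data, the Steinitz lemma also gives proximity results and fast dynamic programs (Eisenbrand and Weismantel 2020; Cslovjecsek et al. 2021). These algorithms discard solutions by dominance, which a tree pruned by relaxation bounds cannot do. For real-valued resources there is a further obstacle: rounding to a fixed grid causes an error proportional to $N$. We know of no earlier worst-case bound on the tree size that is independent of $N$ in this setting.

### 1.2 Closing the gap independently of the number of blocks

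Our main result, Theorem 2, is such a bound. It is quasi-polynomial in $1/\varepsilon$ for fixed $m$, and it does not depend on the number, dimension or description of the blocks. It assumes the scaling (2) below and allows an absolute error $\varepsilon$ in the objective and in the coupling constraints. The proof has three steps:

1. Show that a change of resources which the relaxation can make in many blocks is an *approximate period* of the set of attainable resource vectors.
2. Represent all these changes by $O(d\log(2d/\varepsilon))$ integer variables, while the exact resources stay in the master problem.
3. Show that the other changes form a problem of bounded size, and treat it by halving.

Section 2 defines the master problem and the branching. Section 3 constructs the periods. Section 4 derives a master problem with few integer variables, and Sect. 5 proves the bound on the tree. Section 6 gives a formulation that is independent of the right-hand side. Section 7 contains the conclusions.

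## 2 Problem formulation and reformulations

We consider the problem

$$
\min \sum_{k\in K} c_k^Tx_k\quad \text{s.t.}\quad \sum_{k\in K}a_{ki}^Tx_k\le b_i\ (i\in M_1),\quad \sum_{k\in K}a_{ki}^Tx_k= b_i\ (i\in M_2),\quad x_k\in X_k, \tag{1}
$$

where $|K|=N$ and $|M_1|+|M_2|=m$. The nonempty sets $X_k$ may be defined by nonconvex constraints and integrality conditions.

Let $A_k$ be the matrix with rows $c_k^T$ and $a_{ki}^T$. The *resource set* of block $k$ is $W_k:=A_kX_k\subset\mathbb R^d$, where $d=m+1$ and coordinate $0$ is the cost. Throughout, $\|\cdot\|$ is the maximum norm, $0<\varepsilon\le1$, and constants in $O(\cdot)$ are absolute. Our only assumption on the blocks is

$$
\|u-u'\|\le 1\qquad\text{for all } u,u'\in W_k,\ k\in K. \tag{2}
$$

For bounded blocks, (2) is obtained by scaling the rows. The tolerance is thus measured against the range of one block, not of all blocks together.

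Let $v(\varepsilon)$ be the infimum of (1) when each coupling constraint may be violated by $\varepsilon$. For compact blocks, $v(\varepsilon)$ tends to the optimal value as $\varepsilon\to0$.

### 2.1 The master problem

A *selection* is a vector $w=(w_k)$ with $w_k\in W_k$. We write $s(w):=\sum_kw_k$, and denote the set of these sums by $S:=\sum_kW_k$.

A *master point* $z=(z_k)$ consists of finitely supported probability distributions $z_k$ on $W_k$. These are the column weights in column generation. A selection is a special master point. Block $k$ is *fractional* if the support of $z_k$ has more than one point.

A family of functions $f_k$ on $W_k$ defines the *functional*

$$
f(z):=\sum_{k\in K}\sum_{u\in W_k}z_k(u)f_k(u).
$$

The choice $f_k(u)=u$ gives the total resource vector $s(z)$. For a convex set $Q\subseteq\mathbb R^d$, put $Z(Q):=\{z: s(z)\in Q\}$.

We call $Q$ *$\varepsilon$-separated* if $\|s-q\|>\varepsilon$ for all $s\in S$ and $q\in Q$. By the definition of $v(\varepsilon)$, this holds for

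$$
Q_\varepsilon:=\{s:\ s_0<v(\varepsilon)-\varepsilon,\ \ s_i\le b_i\ (i\in M_1),\ \ s_i=b_i\ (i\in M_2)\}. \tag{3}
$$

### 2.2 Branching

An *integer functional* is a functional whose functions $f_k$ take finitely many integer values. It is integral at every selection. Hence, for $j\in\mathbb Z$, no selection is lost by the disjunction

$$
f(z)\le j\quad\text{or}\quad f(z)\ge j+1. \tag{4}
$$

A *branch-and-price tree* is a binary tree of such disjunctions. Its *size* is the number of leaves. The bound of a node is the infimum of $s_0(z)$ subject to the coupling constraints and the branching constraints of the node.

The tree *refutes* $Q$ if no $z\in Z(Q)$ satisfies the branching constraints of any leaf. So it refutes $Q_\varepsilon$ exactly when all leaves have a bound of at least $v(\varepsilon)-\varepsilon$. When $Q$ is given, we identify a node with the convex set of its master points in $Z(Q)$.

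Suppose that on a node the values of $f$ lie in an interval of length $\lambda$. Successive disjunctions (4) then produce at most $\lambda+3$ nodes, each of which is empty or has $f$ equal to a fixed integer. We call this *fixing* $f$.

**Example 1** Let $d=1$, let $N$ be divisible by 8, and take $W_k=\{0,\frac12+\theta,1\}$ and $Q=\{\frac N2+\frac14\}$. For $\theta=0$, the distance between $Q$ and $S$ is $\frac14$. One disjunction, with $f_k$ taking the values $0,1,2$, refutes $Q$. For $\theta=1/N$, the point of $Q$ is attained with $N/4$ blocks at the middle point and $3N/8$ blocks at 1. Thus a discretization at a fixed resolution cannot replace the exact resources.

### 2.3 Reduction to one target point

We use the Shapley–Folkman lemma in the following form.

**Proposition 1** *Let $f$ be a functional with values in $\mathbb R^j$. For each master point $z$ there is a master point $z'$ with $f(z')=f(z)$ and $\operatorname{supp}z'_k\subseteq\operatorname{supp}z_k$ for all $k$, which has at most $j$ fractional blocks.*

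*Proof* The conditions are $N+j$ linear equations for nonnegative weights on the support of $z$. A basic solution has at most $N+j$ positive weights, and each block has at least one. □

Since our bounds do not depend on $N$, we may add blocks freely.

**Proposition 2** *Let $Q$ be convex, $Z(Q)\neq\emptyset$ and $0<\eta\le 1$. One can append blocks of diameter less than $\eta/2$, translate all blocks, and choose $\beta\in\mathbb R^d$, such that:*

*(a) every block contains $0$, and $\|\beta\|\le d$;*

*(b) an original master point lies in $Z(Q)$ if and only if it extends to a new master point with total resource vector $\beta$;*

*(c) if a new selection has its sum within $\varepsilon$ of $\beta$, then $Q$ is not $\varepsilon$-separated in the original instance.*

*Proof* The set $Q':=Q\cap\operatorname{conv}S$ is bounded and convex, and $Z(Q')=Z(Q)$. Append $n$ copies of $-Q'/n$, where $n$ is large. By convexity, their sum is $-Q'$. This gives (b) and (c) with the target point $0$.

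Take a master point with total resource vector $0$ and apply Proposition 1 to $s$. Replace each fractional block by a point of its support. By (2), the resulting selection $\bar w$ has $\|s(\bar w)\|\le d$. Translate block $k$ by $-\bar w_k$ and put $\beta:=-s(\bar w)$. □

If $Z(Q)=\emptyset$, no branching is needed. In the constructions of Sects. 3–5 we therefore work with the instance of Proposition 2, for the value of $\eta$ in (5). We keep the notation $K,W_k,S$ for it and write $Z:=Z(\{\beta\})$. In particular, $0\in W_k\subseteq[-1,1]^d$. All functionals that we branch on will vanish on the appended blocks. By (b), they therefore define trees and formulations for the original instance.

## 3 Approximate periods of the resource sum

### 3.1 Exchanging blocks between selections

The Steinitz lemma states that vectors in $\mathbb R^d$ of norm at most one and with sum zero can be ordered so that all partial sums have norm at most $d$ (Grinberg and Sevast'yanov 1980). The next lemma adapts the pigeonhole argument of Eisenbrand and Weismantel (2020) to real vectors. Put

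$$
\Phi(\rho,\tau):=\lceil 2(\rho+2d)/\tau\rceil^d .
$$

**Lemma 1** *Let $w,w'$ be selections with $\|s(w)-s(w')\|\le\rho$, and let $g\in\mathbb R^d$ and $\tau>0$. Suppose that more than $\Phi(\rho,\tau)$ blocks $k$ contain a point $u_k$ with $\|u_k-w'_k-g\|\le\tau$. Then $S$ contains a point within $2\tau$ of $s(w)+g$.*

*Proof* Call these blocks marked. The differences $w'_k-w_k$, $k\in K$, have norm at most one. After subtracting their average, they have norm at most two and sum zero. By the Steinitz lemma, the blocks can be ordered so that all partial sums of the original differences have norm at most $\rho+2d$.

The cube of this radius is covered by $\Phi(\rho,\tau)$ cubes of side $\tau$. Hence there are two marked blocks $k'$ and $k$, in this order, whose partial sums differ by at most $\tau$.

Switch from $w$ to $w'$ on all blocks after $k'$, up to and including $k$. This changes the sum by at most $\tau$. Block $k$ is now at $w'_k$. Replace this point by $u_k$. □

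The lemma may switch many blocks, but it incurs the error only once.

### 3.2 Three grids

Define, in this order,

$$
\begin{aligned}
\ell&:=\lceil\log_2(2d/\varepsilon)\rceil, & p&:=20d\ell, & \eta&:=1/\lceil 6p^2/\varepsilon\rceil,\\
B&:=\Phi(p^2+d+2,\eta)+d+2, & L&:=(2/\eta+1)^dB, & \delta&:=\eta/L,\\
B'&:=\Phi(L+p^2+d+1,\delta), & n_0&:=(2/\delta+1)^dB', & \gamma&:=\delta/n_0 .
\end{aligned} \tag{5}
$$

These numbers depend only on $d$ and $\varepsilon$, and

$$
p,\ 1/\eta\le2^{O(\ell)},\qquad B,\ L,\ 1/\delta\le2^{O(d\ell)},\qquad B',\ n_0,\ 1/\gamma\le2^{O(d^2\ell)}. \tag{6}
$$

For $\tau\in\{\eta,\delta,\gamma\}$, let $[u]_\tau$ be obtained by rounding each coordinate of $u$ to the nearest multiple of $\tau$, with ties rounded upwards. Since $1/\tau$ is an integer, $[u]_\tau$ takes $(2/\tau+1)^d$ values on $[-1,1]^d$, all of norm at most one. We call $[u]_\eta$ the *coarse type* and $[u]_\delta$ the *fine type* of $u$.

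### 3.3 Heavy types

Let $n_a(z)$ be the total weight that $z$ gives to points of coarse type $a$. The type $a$ is *heavy* if $a=0$ or if $n_a(z)\ge B$ for some $z\in Z$. Otherwise it is *light*. Points are called heavy or light according to their coarse type. By definition,

$$
\sum_{a\text{ light}}n_a(z)\le L\qquad\text{for all }z\in Z. \tag{7}
$$

**Lemma 2** *Let $a$ be heavy, and let $s\in S$ satisfy $\|s-\beta\|\le p^2+1$. Then $S$ contains a point within $2\eta$ of $s+a$ and a point within $2\eta$ of $s-a$.*

*Proof* Assume $a\ne0$, and take $z\in Z$ with $n_a(z)\ge B$. Apply Proposition 1 to the pair consisting of the total resource vector and $n_a$. Round the at most $d+1$ fractional blocks. This gives a selection $\hat w$ with $\|s(\hat w)-\beta\|\le d+1$, which has coarse type $a$ in at least $B-d-1>\Phi(p^2+d+2,\eta)$ blocks.

We apply Lemma 1 to these blocks, with $\rho=p^2+d+2$ and $\tau=\eta$. For $g=a$, use $w'=0$ and $u_k=\hat w_k$. For $g=-a$, use $w'=\hat w$ and $u_k=0$. □

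Each use of a period costs $2\eta$. We therefore need to write all heavy types as short combinations of a few of them. For this we use a maximal dissociated set, a standard device in additive combinatorics (Tao and Vu 2006).

**Lemma 3** *There are heavy types $g_1,\dots,g_r$ with $r\le p-d$, such that each heavy type can be written as*

$$
a=\sum_{j=1}^r\pi_j(a)g_j,\qquad \pi(a)\in\{-1,0,1\}^r,\qquad\pi(0)=0 .
$$

*Proof* Choose an inclusion-maximal set $\{g_1,\dots,g_r\}$ of heavy types whose $2^r$ subset sums are distinct. Adding another heavy type $a$ creates two subsets with equal sums, exactly one of which contains $a$. This gives the representation.

If $r\ge p-d$, then $p-d$ of the generators have $2^{p-d}\ge2^{19d\ell}$ distinct subset sums. These lie in $\eta\mathbb Z^d\cap[-p,p]^d$, which has at most $(3p/\eta)^d$ points. However, $d/\varepsilon\le2^{\ell-1}$ and $\ell\le2^{\ell-1}$, so

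$$
3p/\eta\le 21p^3/\varepsilon=168000\,d^3\ell^3/\varepsilon<2^{6\ell+12}\le2^{18\ell}.
$$

This is a contradiction. □

### 3.4 Light types and core blocks

A fine type $t$ is *frequent* if more than $B'$ blocks contain a light point of fine type $t$. A block belongs to the *core* $K_0$ if it contains a light point whose fine type is not frequent. Then

$$
|K_0|\le(2/\delta+1)^dB'=n_0. \tag{8}
$$

Outside the core, every light point has a frequent fine type. The appended blocks contain only points of coarse type $0$, so they are not in the core.

**Lemma 4** *Let $t$ be frequent, and let $s\in S$ satisfy $\|s-\beta\|\le L+p^2+1$. Then $S$ contains a point within $2\delta$ of $s+t$.*

*Proof* Apply Lemma 1 with $w'=0$, $g=t$, $\rho=L+p^2+d+1$ and $\tau=\delta$. □

## 4 A master problem with few integer variables

### 4.1 The integer functionals

We define the following integer functionals by their values at a selection $w$:

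- $\pi(w)\in\mathbb Z^r$ is the sum of $\pi([w_k]_\eta)$ over the blocks $k\notin K_0$ for which $w_k$ is heavy.
- For a frequent type $t$, $y_t(w)$ is the number of blocks $k\notin K_0$ for which $w_k$ is light and has fine type $t$.

Let $I$ be the disjoint union of $K_0$ and the set of frequent types. Each $i\in I$ gets a functional $F_i$ with $d+1$ integer components and a finite set $Y_i\subset\mathbb Z^{d+1}$:

$$
\begin{aligned}
F_k(w)&:=([w_k]_\gamma/\gamma,\ 0), & Y_k&:=\{([u]_\gamma/\gamma,\ 0):u\in W_k\}, && k\in K_0,\\
F_t(w)&:=y_t(w)\,(t/\gamma,\ 1), & Y_t&:=\{j\,(t/\gamma,\ 1): j=0,\dots,L\}, && t\text{ frequent}.
\end{aligned}
$$

For $J\subseteq I$, put $F_J:=\sum_{i\in J}F_i$ and $Y_J:=\sum_{i\in J}Y_i$. Empty sums are $0$ and $\{0\}$, respectively.

All these functionals vanish on the appended blocks. They depend on a point only through its three roundings. The functionals used below are therefore constant, in each block, on the cells of a subdivision into $2^{O(d^3\ell)}$ boxes, which need not be closed. Pricing at a node amounts to minimizing a linear function over the intersection of $W_k$ with each box. Sub-problems restricted to such cells are also used by Muts et al. (2021).

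### 4.2 Proof of the rounding property

**Lemma 5** *Let $z\in Z$ satisfy $F_I(z)\in Y_I$ and $\pi(z)\in\mathbb Z^r$. Then $S$ contains a point within $\varepsilon$ of $\beta$.*

*Proof* We construct a selection $w$ and then correct its sum by periods.

*Step 1: core blocks and light points.* Since $F_I(z)\in Y_I$, there are points $w_k\in W_k$, $k\in K_0$, and integers $\bar y_t\ge0$ with

$$
\sum_{k\in K_0}[w_k]_\gamma+\sum_t\bar y_t\,t=\sum_{k\in K_0}\sum_uz_k(u)[u]_\gamma+\sum_ty_t(z)\,t,
\qquad \sum_t\bar y_t=\sum_ty_t(z)\le L .
$$

The last inequality follows from (7). Let

$$
h:=\sum_{k\notin K_0}\ \sum_{u\text{ heavy}}z_k(u)\,u .
$$

The vector $\beta=s(z)$ is the sum of $h$, the contribution of the core, and the contribution of the light points outside the core. Bounding the rounding errors by (7) and (8), we get

$$
\Big\|\beta-h-\sum_{k\in K_0}w_k-\sum_t\bar y_t\,t\Big\|\le n_0\gamma+\frac{L\delta}2\le\frac{3\eta}2. \tag{9}
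$$

*Step 2: heavy points.* In each block outside the core, move the weight of all light points to the point $0$. These blocks then have total resource vector $h$, the value of $\pi$ is unchanged, and only heavy points have positive weight.

Apply Proposition 1 to these blocks and to the $d+r\le p$ components of $(s,\pi)$. We obtain distributions $z'_k$ with a set $K_1$ of at most $p$ fractional blocks. For $k\notin K_0\cup K_1$, let $w_k$ be the support point of $z'_k$. For $k\in K_1$, put $w_k:=0$. The vector

$$
\nu:=\sum_{k\in K_1}\sum_uz'_k(u)\,\pi([u]_\eta)=\pi(z)-\sum_{k\notin K_0\cup K_1}\pi([w_k]_\eta)
$$

is integral by the second expression. By the first expression, $\sum_j|\nu_j|\le rp\le p^2$. Lemma 3 gives

$$
\sum_j\nu_jg_j=\sum_{k\in K_1}\sum_uz'_k(u)[u]_\eta ,
$$

and hence $\|h-\sum_{k\notin K_0}w_k-\sum_j\nu_jg_j\|\le p\eta/2$. Together with (9), this yields

$$
\Big\|s(w)+\sum_t\bar y_t\,t+\sum_j\nu_jg_j-\beta\Big\|\le\frac{(p+3)\eta}2. \tag{10}
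$$

*Step 3: correction.* Form a list which starts with $\bar y_t$ copies of each $t$ and continues with $|\nu_j|$ copies of each $\operatorname{sign}(\nu_j)g_j$. Start at $s(w)\in S$ and add the vectors of the list one at a time. After each addition, move to a nearby point of $S$, using Lemma 4 in the first part of the list and Lemma 2 in the second.

We check by induction that the lemmas apply. By (10), at each stage the current point plus the sum of the remaining vectors differs from $\beta$ by at most

$$
\frac{(p+3)\eta}2+2L\delta+2p^2\eta\le6p^2\eta\le\varepsilon\le1. \tag{11}
$$

All vectors in the list have norm at most one. So the current point is within $L+p^2+1$ of $\beta$ during the first part, and within $p^2+1$ during the second. These are the hypotheses of the two lemmas. When the list is exhausted, (11) proves the claim. □

**Theorem 1** *Assume (2), and let $Q\subseteq\mathbb R^d$ be convex. There is a family of at most $(2d/\varepsilon)^{O(d^2)}$ integer functionals, depending on the blocks, $Q$ and $\varepsilon$, with the following property. If all of them are integral at some $z\in Z(Q)$, then some selection has its sum within $\varepsilon$ of a point of $Q$.*

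*Proof* Take the components of $\pi$ and the functionals $y_t$. For each $k\in K_0$, number the elements of $Y_k$, and add one functional for each binary digit of the number of $F_k(w)$. By (6), the size of this family is at most

$$
r+(2/\delta+1)^d+n_0\lceil d\log_2(2/\gamma+1)\rceil\le2^{O(d^2\ell)}.
$$

A digit functional is integral at $z$ only if the digit is constant on the support of $z_k$. So integrality of the family implies $F_k(z)\in Y_k$ for $k\in K_0$. By (7), it also implies $F_t(z)\in Y_t$ for all frequent $t$. Now apply Lemma 5 and Proposition 2(c). □

For $Q=Q_\varepsilon$, declaring these functionals integer gives a valid master problem for (1) whose value is at least $v(\varepsilon)-\varepsilon$.

## 5 A branching algorithm

Enumerating the integer variables of Theorem 1 would give a tree of size exponential in $1/\varepsilon$. Algorithm 1 avoids this. It uses that Lemma 5 needs only $F_I(z)\in Y_I$, and not integrality of the individual terms.

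### 5.1 Halving and flat directions

Assume that $Q$ is $\varepsilon$-separated. Empty nodes are never subdivided.

**Algorithm 1** Construction of the tree

```
function TREE
    fix the d+1 components of F_I
    for each nonempty node, with F_I = ξ, do
        if ξ ∉ Y_I then HALVE(I, ξ) else FLAT

function HALVE(J, ξ)                      # F_J = ξ and ξ ∉ Y_J
    if J = {i} then enumerate the values in Y_i
    else
        split J into J1, J2 with sizes differing by at most one
        fix the d+1 components of F_J1
        for each nonempty node, with F_J1 = ξ1, do
            if ξ1 ∉ Y_J1 then HALVE(J1, ξ1) else HALVE(J2, ξ − ξ1)

function FLAT
    repeatedly fix an integer combination of the components of π
    which has small width on the current node (Lemma 7)
```

The procedure HALVE follows the divide-and-conquer idea of Beame et al. (2018). The procedure FLAT is the recursion of Lenstra (1983).

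### 5.2 Proof of the size bound

By (7) and (8), we have $\|F_J(z)\|\le R:=(n_0+L)/\gamma$ for all $z\in Z$ and $J\subseteq I$. So fixing all components of $F_J$ creates at most

$$
M:=(2R+3)^{d+1}\le2^{O(d^3\ell)} \tag{12}
$$

nodes.

**Lemma 6** *Let $J\neq\emptyset$. A node on which $F_J$ equals an integer vector $\xi\notin Y_J$ has a subtree of size at most $M^{1+\lceil\log_2|J|\rceil}$ whose leaves are all empty.*

*Proof* If $J=\{t\}$ for a frequent type, fix $y_t$. This creates at most $L+3\le M$ nodes. On a nonempty one we would have $F_t\in Y_t$, contrary to $F_t=\xi$.

If $J=\{k\}$ for a core block, go through the vectors $\xi'\in Y_k$. Branch on whether the weight of the points of block $k$ with $F_k=\xi'$ is at least one or at most zero. The first branch forces $F_k=\xi'\ne\xi$ and is empty. The node on which all these weights are zero is empty too. This gives $|Y_k|+1\le M$ leaves.

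For $|J|>1$, fix $F_{J_1}=\xi_1$. Then $F_{J_2}=\xi-\xi_1$. Since $\xi\notin Y_{J_1}+Y_{J_2}$, we have $\xi_1\notin Y_{J_1}$ or $\xi-\xi_1\notin Y_{J_2}$. The claim follows by induction. □

The flatness theorem (Kannan and Lovász 1988) gives an absolute constant $C$ with the following property. If a full-dimensional compact convex set in $\mathbb R^r$ contains no integer point, then some nonzero integer linear form varies by at most $Cr^2$ on it.

**Lemma 7** *A node which contains no $z$ with $\pi(z)\in\mathbb Z^r$ has a subtree of size at most $(2Cr^2+3)^r$ whose leaves are all empty.*

*Proof* For $r=0$ the node is empty. Otherwise, the image of a nonempty node under $\pi$ is a bounded convex set without integer points. Shrink its closure by the factor $1/2$ about a relative interior point. The result is compact and lies in the image, so a small neighborhood of it also has no integer point.

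By the flatness theorem, some nonzero integer linear form varies by at most $2Cr^2$ on the image. We may take its coefficients to be coprime. After a unimodular change of coordinates, it is the last component of $\pi$.

Fix this component. On each nonempty child, the other $r-1$ components are never all integral. The claim follows by induction. □

**Theorem 2** *Assume (2). Every $\varepsilon$-separated convex set $Q\subseteq\mathbb R^d$ is refuted by a branch-and-price tree of size at most*

$$
\exp\big(O(d^5\log^2(2d/\varepsilon))\big).
$$

*In particular, problem (1) has a tree of this size, with $d=m+1$, in which every leaf has a bound of at least $v(\varepsilon)-\varepsilon$.*

*Proof* Algorithm 1 first creates at most $M$ nodes. Consider a nonempty one, with $F_I=\xi$. If $\xi\notin Y_I$, Lemma 6 applies.

If $\xi\in Y_I$, the node contains no $z$ with integral $\pi(z)$. Otherwise Lemma 5 and Proposition 2(c) would contradict $\varepsilon$-separation. So Lemma 7 applies.

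By (6), $\log_2(1+|I|)=O(d^2\ell)$, and $r\le 20d\ell$. With (12), the size of the tree is at most

$$
M\cdot\max\big\{M^{O(d^2\ell)},\ 2^{O(d\ell^2)}\big\}\le2^{O(d^5\ell^2)} .
$$

The last statement is the case $Q=Q_\varepsilon$. □

For binary programs with integer data, the tolerance disappears and the disjunctions are the usual ones.

**Corollary 1** *Consider a 0–1 linear program with $m$ constraints and integer data. Suppose that all objective and matrix coefficients have absolute value at most $\Delta\ge1$, and put $d=m+1$. Then optimality or infeasibility is proved by an LP-based branch-and-bound tree with general split disjunctions of size $\exp(O(d^5\log^2(2d\Delta)))$, whatever the number of variables.*

*Proof* Make each variable a block, divide all rows by $\Delta$, and take $\varepsilon=1/(2\Delta)$. An integer functional is then an affine function of $x$ with integer coefficients.

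If the optimal value $v^*$ is finite, first branch on $c^Tx\le v^*-1$ or $c^Tx\ge v^*$. By integrality of the data, the resource region of the first child is $\varepsilon$-separated, and Theorem 2 applies. If the program is infeasible, apply Theorem 2 at the root. □

## 6 One master problem for all right-hand sides

The functionals of Theorem 1 depend on $Q$, that is, on the right-hand side and the objective cutoff. This dependence can be removed at the price of more variables. We return to the original blocks and translate each of them into $[0,1]^d$.

Let $\tau:=1/\lceil8d^2/\varepsilon\rceil$, and write $[u]$ for rounding to $\tau\mathbb Z^d$. The *shape* of block $k$ is $\sigma_k:=\{[u]:u\in W_k\}$. For a shape $\sigma$ and $a\in\sigma$, the *count* $y_{\sigma a}(w)$ is the number of blocks with $\sigma_k=\sigma$ and $[w_k]=a$. The grid has at most $G:=(10d^2/\varepsilon)^d$ points, so there are at most $4^G$ counts.

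We use the theorem of Stromquist and Woodall (1985). For $n$ finite nonatomic measures on an interval and $\theta\in[0,1]$, it provides a union of at most $n$ intervals which carries the fraction $\theta$ of each measure. Its use for merging two solutions is taken from work on budgeted matchings (Grandoni et al. 2014).

**Lemma 8** *Let $w,w'$ be selections with equal counts, and let $\theta\in[0,1]$. There is a selection with the same counts whose sum is within $8d\tau$ of $(1-\theta)s(w)+\theta s(w')$.*

*Proof* For fixed counts, the sum of a selection is a constant plus the total rounding error $\sum_k(w_k-[w_k])$. Put

$$
e_k:=(w'_k-[w'_k])-(w_k-[w_k]).
$$

Then $\|e_k\|\le\tau$ and $\sum_ke_k=s(w')-s(w)$.

Represent block $k$ by an arc from $(\sigma_k,[w_k])$ to $(\sigma_k,[w'_k])$. As the counts agree, the arcs decompose into closed walks. List the blocks along these walks, one walk after another, and assign consecutive unit intervals to them.

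The positive and negative parts of the components of $e_k$ are the densities of $2d$ measures. Take a union of at most $2d$ intervals which carries the fraction $\theta$ of each. Let $J$ be the set of blocks that it covers completely. At most $4d$ blocks are partly covered, so

$$
\Big\|\sum_{k\in J}e_k-\theta\sum_ke_k\Big\|\le4d\tau .
$$

Switch the blocks in $J$ from $w$ to $w'$. The set $J$ consists of closed walks and at most $4d$ open walks. A closed walk leaves the counts unchanged. An open walk transfers one unit between two counts of the same shape.

Every block has a point in each grid cell of its shape. Hence the counts can be restored by at most $4d$ moves of single blocks. Each move changes the total rounding error by at most $\tau$. □

**Theorem 3** *Assume (2). There are at most $4^{(10d^2/\varepsilon)^d}$ integer functionals, depending only on the sets $W_k$ and on $\varepsilon$, with the following property. For every master point $z$ at which all of them are integral, $S$ contains a point within $\varepsilon$ of $s(z)$.*

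*Proof* Take the counts. The master points which are supported within the support of $z$ and have the same counts as $z$ form a transportation polytope with integer data. Its vertices are selections.

By Carathéodory's theorem, $s(z)$ is a convex combination of the sums of at most $d+1$ such selections. Merge them one after another by Lemma 8. The total error is at most $8d^2\tau\le\varepsilon$. □

## 7 Conclusions

At a fixed absolute tolerance in the objective and the coupling constraints, neither the size of a branch-and-price tree nor the number of integer variables in a master problem has to grow with the number of blocks. The construction imposes integrality on sums over many blocks and keeps the exact resources in the relaxation. Only a bounded core of blocks is treated individually.

The results are worst-case existence bounds with very large constants, and no numerical experiments are reported. The disjunctions are dense. We have not bounded their coefficients or the effort of finding them, and the pricing problems remain nonconvex MINLPs.

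By Corollary 1 and the lower bound of Gläser and Pfetsch (2024), the tree size cannot be made polynomial in $m$, even at fixed tolerance. We have not determined the best power of $d$ in Theorem 2, or whether its dependence on $1/\varepsilon$ can be improved. A practical next step is to test branching on cell counts within inner- and outer-refinement algorithms.
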